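# Heavy-Tailed Stragglers in Distributed Dual Coordinate Ascent on Tree Networks: Two Sharp Thresholds for the Running Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed dual coordinate ascent on a tree network nests one synchronous loop inside another, and its running time has been analyzed under fixed computation and communication times. In this paper, we let the duration $X$ of each local call be random, and ask how heavy its tail can be before individual stragglers show in the running time of the whole tree. For a tree with $p$ layers, $K$ children per node and $T$ rounds per call, we find two sharp thresholds. Firstly, the slowdown caused by waiting is bounded in $p$ if and only if $\int_0^\infty \mathbb P(X>x)^{1/a_0}dx<\infty$, where $a_0=\log(KT)/\log T$. Secondly, there is a constant $\Lambda\in(1,\sqrt T)$ such that, under a condition on the density, a tail of index $a>1$ produces fluctuations of size $\max\{\Lambda,(KT)^{1/a}\}^{p+o(p)}$. The running time obeys the same limit theorem as with exponential workers if and only if $a>a_*=\log(KT)/\log\Lambda$.

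## I. Introduction

Large machine learning problems are often solved by many workers that exchange intermediate results over a network. In a synchronous method, every round ends when the slowest worker reports. Shared processors and unreliable links make that moment random, and occasionally very late.

The authors in [1] extended the dual coordinate ascent method CoCoA [2] from star networks to tree networks. In their algorithm, TreeDualMethod, each node runs several synchronous rounds with its children before it reports to its parent. They and the follow-up work [3] choose the iteration counts from a model in which all times are constants. Random times have been studied for other architectures, such as one pass of coded aggregation up a tree [4] and ring all-reduce [5]. Nesting adds a competition that is repeated on every layer: waiting for $K$ children amplifies a straggler, while adding up $T$ rounds averages it out. It is then natural to ask which straggler distributions a deep tree absorbs.

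We observe that the running time of TreeDualMethod is a last-passage time on the hierarchical lattice studied by Derrida and Griffiths [6]. For light tails, they predicted a universal fluctuation exponent and limit law, which were investigated numerically in [7]. A separate regime for power-law tails was described by non-rigorous methods in [8]. A standard heuristic places such a transition where the largest single weight matches the light-tailed fluctuations. For planar polymers it predicts the tail index $5$ [9].

The published rigorous results that we know do not locate this transition. The authors in [10] proved variance lower bounds for a related polymer with exponential moments. The authors in [11] proved convergence for a recursion with fresh multiplicative noise on every layer. For the mean on $\mathbb Z^d$, Martin [12] gave a sufficient integral condition for linear growth, and the critical tail was studied in [13].

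This paper makes three contributions. Firstly, we characterize all distributions for which the slowdown is bounded in the depth. Secondly, as our main result, we determine the fluctuation exponent for every tail index $a>1$, and prove that the light-tailed limit theorem holds exactly above the predicted threshold. Finally, we prove a comparison inequality for sums in which only one side has to be log-concave. This inequality is what gives access to heavy tails.

Section II gives the timing model, and Section III reviews the tools. Section IV compares general workers with log-concave ones. Section V states the two thresholds, and Section VI discusses their consequences. The proofs are in the appendices.

**Notations:** We write $F_X$, $\bar F_X=1-F_X$, $f_X$ and $\mathrm{sd}(X)$ for the distribution function, tail, density and standard deviation of $X$, and set $X^\circ=X-\mathbb EX$. Copies of a random variable are independent. $W_2$ is the quadratic Wasserstein distance. For a quantile level $u\in(0,1)$, we write $w=1-u$ and $\bar u=\min(u,w)$. Positive constants $C,c$ may change from line to line. They depend only on $K$ and $T$, except in Appendix D.

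## II. Problem formulation

Consider a tree with $p$ layers in which every non-leaf node has $K\ge2$ children. When called, such a node performs $T\ge2$ rounds. In each round it calls its children in parallel, waits for all of them, and averages their updates. This is the setting used in [1] to study the effect of depth.

A call to a leaf, including its local iterations and the round trip to its parent, takes a random time $X\ge0$. These times are independent across leaves and calls. All other delays are constants that depend only on the layer, so they add a deterministic amount $t_{net}$. The total time is $t_{net}+X_p$, where $X_0=X$ and

$$X_{n+1}\overset{d}{=}\mathcal RX_n\triangleq\sum_{t=1}^{T}\max_{1\le k\le K}X_n^{(t,k)}.\tag{1}$$

The iterates do not depend on the timing. Hence this is the time at which the accuracy guaranteed by [1, Theorem 2] is reached.

A call at height $n$ contains $N_n=(KT)^n$ leaf calls $e$. Expanding (1) gives

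$$X_n=\max_{\gamma\in\Gamma_n}\sum_{e\in\gamma}X^{(e)},\qquad |\gamma|=T^n,\qquad|\Gamma_n|=K^{T+\dots+T^n}\le K^{2T^n}.\tag{2}$$

We measure fluctuations by the expected time $\Delta_n$ that a node at height $n$ waits for its siblings:

$$\Delta_n\triangleq\mathbb E\max_kX_n^{(k)}-\mathbb EX_n,\qquad \tfrac12\mathbb E|X_n^\circ|\le\Delta_n\le\tfrac K2\mathbb E|X_n^\circ|.\tag{3}$$

Since $\mathbb EX_{n+1}=T(\mathbb EX_n+\Delta_n)$, we have

$$T^{-p}\,\mathbb EX_p=\mathbb EX+\sum_{n<p}T^{-n}\Delta_n.\tag{4}$$

The *slowdown* is the ratio of (4) to $\mathbb EX$. For the fluctuations, we use the following assumption.

**Assumption 1** (Regularity of order $a>1$). *$X$ has a density $f$, and there is a constant $B$ such that*

$$B^{-1}F(x)\,\bar F(x)^{1+1/a}\le f(x)\le B\qquad\text{for all }x.$$

This implies $\bar F(x)=O(x^{-a})$. We say that $X$ has *tail index $a$* if, in addition, $\liminf_{x\to\infty}x^a\bar F(x)>0$. The Pareto law of index $a$ is an example. Shifted exponential laws, lognormal laws and their finite mixtures satisfy Assumption 1 for every $a$.

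## III. Review of the dispersive order and log-concave laws

For a density $f$ that is positive on $\{0<F<1\}$, define

$$I=f\circ F^{-1},\qquad q=1/I,\qquad r(u)=u(1-u)q(u).$$

We call $I$ the *profile*. The standard logistic variable $L$ has $r_L\equiv1$. Log-concave laws are always taken to be nondegenerate, and $\mathcal C$ denotes those whose density is continuous on $\mathbb R$. We use the following standard facts [14]–[16].

**(F1)** The dispersive order $\xi\preceq Y$ means that $F_Y^{-1}-F_\xi^{-1}$ is nondecreasing. Equivalently, $\xi\overset d=\varphi(Y)$ for a nondecreasing 1-Lipschitz map $\varphi$. The order ignores translations, and it is preserved by weak limits and by maxima of $K$ copies. If $Y$ is log-concave and $\xi$ has a density, then $\xi\preceq Y$ means $f_\xi\ge I_Y(F_\xi)$ a.e. on $\{0<F_\xi<1\}$, and $\xi\succeq Y$ means the reverse inequality.

**(F2)** Log-concave laws correspond, up to translation, to positive concave profiles on $(0,1)$. The class $\mathcal C$ corresponds to profiles that vanish at both ends. Concavity gives $2\bar u\le I(u)/I(1/2)\le2$. The law $Y\oplus Y'$ obtained by adding two log-concave quantile functions is log-concave, because harmonic means of positive concave functions are concave.

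**(F3)** The standardized log-concave laws form a $W_2$-compact set. Hence $r_Y\le C\,\mathrm{sd}(Y)$ for log-concave $Y$. Weak convergence within $\mathcal C$ implies uniform convergence of densities and profiles. The derivatives of the densities then converge in $L^1$, by Scheffé's lemma and the identity $\int|f'|=2\max f$.

**(F4)** $\mathcal R$ maps log-concave laws into $\mathcal C$ and is $T\sqrt K$-Lipschitz in $W_2$. A log-concave $Y$ has Poincaré constant at most $12\operatorname{Var}Y$ [16]. By tensorization and (2), $\operatorname{Var}(\mathcal R^nY)\le12\,T^n\operatorname{Var}Y$.

Now let $Y_1,Y_2\in\mathcal C$ be independent with densities $g_1,g_2$, and let $S=Y_1+Y_2$ have density $g$. Where $g(s)>0$, let $\pi(s,\cdot)$ and $H(s,\cdot)$ be the density and distribution function of $Y_1$ given $S=s$. Define

$$\kappa(s,y)\triangleq-\partial_sH(s,y)=\int_y^\infty\pi(s,v)\Big[\frac{g_2'}{g_2}(s-v)-\frac{g'}{g}(s)\Big]dv.$$

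The bracket is nondecreasing in $v$ and has mean zero, so $\kappa\ge0$. Exchanging the summands gives $\kappa\le\pi$. Thus both summands are stochastically increasing in $S$. This is Efron's theorem [17], which holds for all log-concave laws.

By (F3), $\kappa$ is jointly continuous in $s$, $y$ and the two laws. For Lipschitz $\phi$,

$$\partial_s\,\mathbb E[\phi(Y_1)\mid S=s]=\int\phi'(y)\kappa(s,y)\,dy.\tag{5}$$

If $Y_1$ and $Y_2$ are sums of $j$ and $T-j$ copies of one variable, then (5) gives $\int\kappa\,dy=j/T$. In this case the bracket is not constant, so $\kappa>0$ wherever $\pi>0$.

## IV. Comparison with log-concave workers

It is classical that sums preserve the dispersive order when the summands on both sides are log-concave [18]. We need to drop this hypothesis on one side.

**Lemma 1.** *Let $Y_1,Y_2$ be independent and log-concave, and let $\xi_1,\xi_2$ be arbitrary independent random variables. If $\xi_i\preceq Y_i$ for $i=1,2$, then $\xi_1+\xi_2\preceq Y_1+Y_2$. The same holds with $\succeq$. Consequently, $\mathcal R$ preserves a comparison with a log-concave law in either direction.*

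The first direction is an isoperimetric inequality for $\ell_1$ enlargement, in the spirit of the inequality for grids in [19]. The next proposition supplies the light-tailed behavior, predicted in [6], against which we measure heavy tails.

**Proposition 1.** *There is a unique pair of a number $\Lambda>0$ and a log-concave law $Z$ of variance one such that $\mathcal RZ\overset d=\Lambda Z$. We have $1<\Lambda<\sqrt T$, and $Z$ has support $\mathbb R$. Moreover, there are $\theta<1$ and a function $\Sigma$ on log-concave laws with the following properties.*

*(a) $c\,\mathrm{sd}(Y)\le\Sigma(Y)\le C\,\mathrm{sd}(Y)$, and $W_2\big(\Lambda^{-n}(\mathcal R^nY)^\circ,\Sigma(Y)Z^\circ\big)\le C\theta^n\mathrm{sd}(Y)$.*

*(b) $\Sigma$ is positively homogeneous and monotone for $\preceq$, and $\Sigma(\mathcal RY)=\Lambda\Sigma(Y)$. If $\mathrm{sd}(Y),\mathrm{sd}(Y')\le1$, then $|\Sigma(Y)-\Sigma(Y')|\le C\,W_2(Y,Y')^c$.*

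*(c) If $Y\preceq Y'$ are not translates of each other and $Y$ has support $\mathbb R$, then $\Sigma(Y)<\Sigma(Y')$.*

Lemma 1 and Proposition 1 are proved in Appendices A and B.

## V. Running time analysis of TreeDualMethod over a tree network

Define

$$a_0=\frac{\log(KT)}{\log T},\qquad a_*=\frac{\log(KT)}{\log\Lambda}.$$

By Proposition 1, $2<2a_0<a_*<\infty$. The first threshold concerns the mean and needs no regularity.

**Theorem 1.** *For every random variable $X\ge0$,*

$$\sup_pT^{-p}\,\mathbb EX_p<\infty\quad\Longleftrightarrow\quad\int_0^\infty\mathbb P(X>x)^{1/a_0}\,dx<\infty.$$

The sufficiency follows Martin's argument [12]. The theorem shows that his type of condition is also necessary here. Our main result concerns the second threshold.

**Theorem 2.** *Let $X$ satisfy Assumption 1 with order $a>1$.*

*(i) If $a>a_*$, then there are constants $\bar t,\sigma\in(0,\infty)$ such that*

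$$\frac{X_p-\bar t\,T^p}{\Lambda^p}\longrightarrow\sigma Z\quad\text{in }W_2.\tag{6}$$

*(ii) If $a\le a_*$ and $X$ has tail index $a$, then (6) fails for all $\bar t$ and $\sigma$, and $\Delta_p^{1/p}\to(KT)^{1/a}$.*

*In particular, for every tail index $a>1$,*

$$\lim_{p\to\infty}\Delta_p^{1/p}=\max\{\Lambda,(KT)^{1/a}\}.$$

Note that $(KT)^{p/a}$ is the order of the longest leaf call. Truncating all calls at this size and applying Lemma 1 once gives only the *product* $(KT)^{p/a}\Lambda^p$. To obtain the maximum, we truncate again after each block of layers, at a level that depends on the quantile being estimated. A second iteration, over geometrically growing blocks, removes the remaining factor $e^{o(p)}$ when $a>a_*$. A quantitative form of Lemma 1 then identifies the limit. Theorems 1 and 2 are proved in Appendices C and D.

## VI. Impact of the tail index on network design

For workers with tail index $a$, the two theorems and (4) give the following regimes.

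| Tail index | Slowdown | Waiting time $\Delta_p$ |
|---|---|---|
| $1<a<a_0$ | $\big((KT)^{1/a}/T\big)^{p+o(p)}$ | $(KT)^{p/a+o(p)}$ |
| $a=a_0$ | unbounded, subexponential in $p$ | $T^{p+o(p)}$ |
| $a_0<a\le a_*$ | bounded | $(KT)^{p/a+o(p)}$ |
| $a>a_*$ | bounded | $(c_X+o(1))\Lambda^p$ with $c_X>0$ |

The slowdown is therefore bounded exactly when the number of rounds satisfies

$$T>K^{1/(a-1)}.$$

In comparison, a star with the same $K^p$ workers has slowdown of order $K^{p/a}$. This compares equal numbers of local calls, rather than equal accuracy.

When $a>a_*$, the time budget needed to finish with probability $1-\epsilon$ is

$$t_{net}+\bar t\,T^p+\sigma\Lambda^p\big(F_Z^{-1}(1-\epsilon)+o(1)\big),$$

so the workers enter only through $\bar t$ and $\sigma$.

The condition $a>a_*$ is much stronger than finite variance. The recursion in [7] agrees with (1) for $T=2$, after a change of sign and a shift by half a step. The numerical estimates reported there are $\log_2\Lambda\approx0.299$ for $K=2$ and $0.186$ for $K=5$. They give $a_*\approx6.7$ and $a_*\approx18$, whereas $a_0=2$ and $a_0\approx3.3$. These estimates are not used in our proofs.

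## VII. Conclusion and discussion

We have located the two tail indices at which stragglers stop determining, respectively, the order of the mean and the fluctuations of the running time of TreeDualMethod. The following questions are not settled here.

- **The heavy-tailed regime:** For $a\le a_*$ we determine the exponent, but not the limit law or the correction at $a=a_*$.
- **Weaker regularity:** We do not know whether a bounded density and $\mathbb EX^{a_*}<\infty$ already imply (6).
- **Persistent stragglers:** A worker that stays slow over many calls violates our independence assumption.

## Appendix A: Proof of Lemma 1

**The case $\xi_i\succeq Y_i$.** Write $\xi_i=Y_i+e_i(Y_i)$ with $e_i$ nondecreasing. The variable $U=H(S,Y_1)$ is uniform and independent of $S$. By Efron's theorem, given $U$, both $Y_1$ and $Y_2$ are nondecreasing functions of $S$. Hence, given $U$, the sum $\xi_1+\xi_2$ equals $S$ plus a nondecreasing function of $S$. Its conditional density therefore satisfies $f_U\le I_S(F_U)$. Averaging over $U$ and using the concavity of $I_S$ gives $f_{\xi_1+\xi_2}\le I_S(F_{\xi_1+\xi_2})$.

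**The case $\xi_i\preceq Y_i$.** Write $\xi_i=\varphi_i(Y_i)$ as in (F1). The order is closed under weak limits. So, after adding a small Gaussian to $Y_i$ and perturbing $\varphi_i$, we may assume that $g_i$ is smooth and positive, and that $\varphi_i$ is smooth with $\epsilon\le\varphi_i'\le1$.

Fix $z$, let $A=\{\xi_1+\xi_2\le z\}$, and let $f$ be the density of $\xi_1+\xi_2$. In the $(Y_1,Y_2)$-plane, the boundary of $A$ is the curve $x(\tau)=\varphi_1^{-1}(\tau)$, $y(\tau)=\varphi_2^{-1}(z-\tau)$. Since $\dot x\ge1$ and $\dot y\le-1$,

$$f(z)=\int g_1(x)g_2(y)\,\dot x\,|\dot y|\,d\tau\ge\int g_1(x)g_2(y)\max(\dot x,|\dot y|)\,d\tau.\tag{7}$$

We straighten the part of the curve beyond $\tau$ while preserving probability. Let

$$\Phi(x,y,s)=\mathbb P(Y_1>x,\ Y_2<y,\ S\le s).$$

This function is $C^1$ with $\partial_s\Phi>0$. Hence the equation $\Phi(x,y,s)=\mathbb P(A,\ Y_1>x)$ defines a $C^1$ function $s(\tau)$. With $m_1=\mathbb P(x<Y_1<s-y)$ and $m_2=\mathbb P(s-x<Y_2<y)$, differentiating the equation gives

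$$\dot x\,g_1(x)m_2+\dot y\,g_2(y)m_1+\dot s\,\partial_s\Phi=0.\tag{8}$$

Define the $C^1$ functions

$$\Psi_1=\int_x^\infty g_1(v)\,g_2(\min(y,s-v))\,dv=\partial_s\Phi+g_2(y)m_1,$$

$$\Psi_2=\int_{-\infty}^yg_2(v)\,g_1(\max(x,s-v))\,dv=\partial_s\Phi+g_1(x)m_2,$$

and let $\Psi=\max(\Psi_1,\Psi_2)$.

If $s\ge x+y$, then $m_2=0$, $\Psi=\Psi_1$, and $\dot s\ge0$ by (8). Since $g_2'/g_2$ is nonincreasing,

$$\begin{aligned}\dot\Psi_1+g_1(x)g_2(y)\dot x&=\dot y\,g_2'(y)m_1+\dot s\int_{s-y}^\infty g_1(v)g_2'(s-v)\,dv\\&\ge\frac{g_2'}{g_2}(y)\big[\dot y\,g_2(y)m_1+\dot s\,\partial_s\Phi\big]=0.\end{aligned}$$

If $s\le x+y$, then $m_1=0$, $\Psi=\Psi_2$ and $\dot s\le0$. In the same way,

$$\dot\Psi_2+g_1(x)g_2(y)|\dot y|\ge\frac{g_1'}{g_1}(x)\big[\dot x\,g_1(x)m_2+\dot s\,\partial_s\Phi\big]=0.$$

Thus $\Psi$ is locally Lipschitz, and $-\dot\Psi\le g_1(x)g_2(y)\max(\dot x,|\dot y|)$ almost everywhere.

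As $\tau\to\infty$, we have $\Psi\to0$. As $\tau\to-\infty$, we have $s\to F_S^{-1}(\mathbb P(A))$ and $\Psi\ge\partial_s\Phi\to I_S(\mathbb P(A))$. Integrating and using (7) gives $f(z)\ge I_S(\mathbb P(A))$, as required.

The statement about $\mathcal R$ follows from (F1) and induction on the number of summands. ∎

## Appendix B: Proof of Proposition 1

**Step 1: Linearization.** For $Y\in\mathcal C$, let $Y_1=M$ be the maximum of $K$ copies of $Y$, and let $Y_2$ be the sum of $T-1$ further copies of $M$. Then $S=\mathcal RY$, and

$$P_Yh(u)=T\int\kappa\big(F_S^{-1}(u),y\big)\,h(F_Y(y))\,dy$$

is a Markov kernel on $(0,1)$.

For $Y,\tilde Y\in\mathcal C$ and $0<t<1$, put $Y^t=(1-t)Y\oplus t\tilde Y$ and $h_n=\partial_t\log q_{\mathcal R^nY^t}$. We claim that $h_n$ is continuous in $(t,u)$, that $|h_n|\le1/\min(t,1-t)$, and that

$$h_{n+1}=P_{\mathcal R^nY^t}\,h_n.\tag{9}$$

The first two claims hold for $h_0=(q_{\tilde Y}-q_Y)/q_{Y^t}$. Suppose they hold for $h_n$. Translate $\mathcal R^nY^t$ to have median zero, and realize its copies as quantile transforms of fixed uniform variables. Each copy, and hence each maximum, then moves with velocity $\phi_t(y)=\int_0^yh_n\circ F_{\mathcal R^nY^t}$.

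Differentiating expectations of test functions of the sum $S$ gives

$$\partial_tF_S=-g\,\psi_t,\qquad \psi_t(s)=T\,\mathbb E[\phi_t(M)\mid S=s].$$

The right side is continuous, so the quantile $s=F_S^{-1}(u)$ solves $\dot s=\psi_t(s)$. By (5), $\psi_t'(s)$ is the right side of (9), and it is jointly continuous by Scheffé's lemma. Differentiating the flow in $u$ completes the induction.

**Step 2: Drift.** Let $V(u)=u^{-1/2}+(1-u)^{-1/2}$. We show that there is a constant $b$ such that

$$P_YV\le V/2+b\qquad\text{for all }Y\in\mathcal C.\tag{10}$$

Let $s=F_S^{-1}(u)$. Since $\kappa\le\pi$ and $F_M=F_Y^K$,

$$P_YV(u)\le T\sqrt K\,\mathbb E[V(F_M(M))\mid S=s].$$

By Efron's theorem,

$$\mathbb E[\bar F_M(M)^{-1/2}\mid S=s]\le\mathbb E[\bar F_M(M)^{-1/2}\mid S\ge s]=\frac2w\,\mathbb E\sqrt{\bar F_M(s-Y_2)}.\tag{11}$$

This is at most $2w^{-1/2}$ by Jensen's inequality. We show that it is $o(w^{-1/2})$ as $w\to0$, uniformly over log-concave $M$.

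Fix $\epsilon\in(0,1)$ and let $w<\epsilon^2$. Choose $x_0,y_0$ with $\bar F_M(x_0)=\bar F_{Y_2}(y_0)=\epsilon$. Put $x_1=s-y_0$ and $v=\bar F_M(x_1)$. Then $w\ge\epsilon v$, so $x_1>x_0$. Lemma 1 gives $Y_2\succeq M$, and $\bar F_M$ is log-concave. Hence, if $v>0$,

$$w\ge\int_{x_0}^{x_1}\bar F_M(x_0+x_1-x)f_M(x)\,dx\ge\epsilon v\int_{x_0}^{x_1}\frac{f_M}{\bar F_M}=\epsilon v\log\frac\epsilon v\ge\epsilon v\log\frac{\epsilon^2}w.$$

Splitting at $Y_2=y_0$ and applying the Cauchy–Schwarz inequality gives

$$\mathbb E\sqrt{\bar F_M(s-Y_2)}\le\sqrt v+\sqrt{\epsilon w}\le\sqrt w\Big[\big(\epsilon\log(\epsilon^2/w)\big)^{-1/2}+\sqrt\epsilon\Big].$$

Since $\epsilon$ is arbitrary, the claim about (11) follows. Applying it also to $-M$ proves (10).

**Step 3: Overlap.** The standardized laws of $\mathcal R^jY$, with $Y$ log-concave, form decreasing compact sets $\mathcal K_j\subset\mathcal C$ for $j\ge1$. Every law in $\bigcap_j\mathcal K_j$ has unbounded support. Indeed, if its support had length $\ell$, its $j$-th preimage would have support of length $\ell T^{-j}$. Then (F4) would give $1\le12\ell^2T^{-j}$ for all $j$.

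For a law with unbounded support, the supports of $\pi(s,\cdot)$ and $\pi(s',\cdot)$ are nested. Hence $\int\min(\kappa(s,y),\kappa(s',y))\,dy>0$. Compactness and Fatou's lemma now give $n_0$ and $\delta>0$ with the following property. If the standardization of $Y$ lies in $\mathcal K_{n_0}$ and $V(u)+V(u')\le8b$, then $P_Y(u,\cdot)$ and $P_Y(u',\cdot)$ have common mass at least $\delta$.

**Step 4: Contraction.** We use the argument of Hairer and Mattingly [20]. Put $\beta=\delta/(2b)$, $D=V(u)+V(u')$ and

$$[h]=\sup_{u,u'}\frac{|h(u)-h(u')|}{2+\beta D}.$$

If $[h]\le1$, then $|h|\le1+\beta V$ after subtracting a constant. For $Y$ as in Step 3, it follows that

$$|P_Yh(u)-P_Yh(u')|\le\begin{cases}2-\delta+\beta D/2,&D\le8b,\\ 2+3\beta D/4,&D>8b.\end{cases}$$

Hence $[P_Yh]\le\theta_0[h]$ for a fixed $\theta_0<1$. In the first $n_0$ steps, (10) gives $[P_Yh]\le C[h]$.

Scale $Y$ and $\tilde Y$ so that their profiles agree at $1/2$. By (F2), $|h_0|\le1/\bar u$. Combined with Step 1, this gives $|h_0|\le V/\sqrt{\min(t,1-t)}$. Let $J_n$ and $\tilde J_n$ be the profiles of $\mathcal R^nY$ and $\mathcal R^n\tilde Y$, divided by their values at $1/2$. Integrating $h_n(u)-h_n(1/2)$ over $t$ yields

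$$|\log J_n(u)-\log\tilde J_n(u)|\le C\theta_0^nV(u).\tag{12}$$

**Step 5: The fixed point, (a) and (b).** Take $\tilde Y$ to be a multiple of $\mathcal RY$ in (12). Then $J_n$ converges to a positive concave function $J$. By (12) again, $J$ does not depend on $Y$. Moreover,

$$|1/J_n-1/J|\le\bar u^{-1}\min(1,C\theta_0^nV)\le C\theta_0^{n/2}\,\bar u^{-5/4}.$$

The corresponding quantile functions, with median zero, differ by at most $C\theta_0^{n/2}\bar u^{-1/4}$, which is square integrable. Thus the standardization of $\mathcal R^nY$ is within $C\theta^n$ of a fixed law $Z_0$ in $W_2$, where $\theta=\sqrt{\theta_0}$. One preliminary application of $\mathcal R$ extends this to all log-concave $Y$.

By continuity, $\mathcal RZ_0$ is a translate of $\Lambda Z_0$, where $\Lambda=\mathrm{sd}(\mathcal RZ_0)$. By (F4), $\Lambda\le\sqrt T<T$. Since $\mathcal R(Z_0+z)=\mathcal RZ_0+Tz$, exactly one translate $Z$ of $Z_0$ satisfies $\mathcal RZ\overset d=\Lambda Z$. The convergence just proved gives uniqueness.

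The ratios $\mathrm{sd}(\mathcal R^{n+1}Y)/\mathrm{sd}(\mathcal R^nY)$ lie in $[c,C]$ by (F3), and equal $\Lambda+O(\theta^n)$ by (F4). So $\Sigma(Y)=\lim_n\Lambda^{-n}\mathrm{sd}(\mathcal R^nY)$ exists and satisfies (a). Homogeneity and $\Sigma(\mathcal RY)=\Lambda\Sigma(Y)$ are immediate, and monotonicity follows from Lemma 1. The Hölder bound follows by optimizing $n$ in

$$|\Sigma(Y)-\Sigma(Y')|\le C\theta^n+(T\sqrt K/\Lambda)^nW_2(Y,Y').$$

**Step 6: The remaining claims.** In the setting of (c), take $\tilde Y=Y'$ without rescaling. Then $h_0$ is continuous, nonnegative and not identically zero. Since $\kappa>0$ everywhere, $h_1>0$ everywhere. By (10) and Markov's inequality, any product of our kernels started at $1/2$ gives mass at least $1/2$ to the compact set $\{V\le2V(1/2)+4b\}$. Hence $h_n(1/2)\ge0$ has a positive lower bound, uniformly over $n\ge1$ and $t\in[1/4,3/4]$. As $\int_0^1h_n(1/2)\,dt\to\log(\Sigma(Y')/\Sigma(Y))$, (c) follows.

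If $G$ is Gumbel, then $\mathcal RG$ is a translate of a sum of $T$ copies of $G$. So $\mathcal RG\succeq G$, and (c) gives $\Lambda>1$. If $G$ is standard Gaussian, the maximum of $K$ copies is $\preceq G$ by the Gaussian isoperimetric inequality, and it is not a translate of $G$. So $\mathcal RG\preceq\sqrt T\,G$ with strictly smaller variance, and (c) gives $\Lambda<\sqrt T$.

A finite endpoint $e$ of the support of $Z$ satisfies $Te=\Lambda e$, so $e=0$. Also $\Lambda\mathbb EZ>T\mathbb EZ$, so $\mathbb EZ<0$ and the left endpoint is $-\infty$.

Suppose that the right endpoint is $0$. Let $M_1,\dots,M_T$ be the maxima in $\mathcal RZ$, and put $\epsilon=\bar F_M(-y/T)$ for $y>0$. By log-concavity of $\bar F_M$,

$$\frac\epsilon K\le\mathbb P(Z>-y/\Lambda)=\mathbb P\Big(\sum_tM_t>-y\Big)\le\mathbb P\Big(\prod_t\bar F_M(M_t)\le\epsilon^T\Big)\le4^T\epsilon^{3T/4}.$$

The last step is Markov's inequality for independent uniform variables. This is impossible as $y\downarrow0$. ∎

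## Appendix C: Proof of Theorem 1

We first quantify the effect of one slow call.

**Lemma 2.** *Let $\mathbb EX<\infty$ and $D_n=\mathbb EX+\sum_{j<n}\Delta_j$. For $0<\eta\le1/4$,*

$$\mathbb P\big(X_n^\circ\ge F^{-1}(1-\eta/N_n)-CD_n\big)\ge\eta/2.$$

*Proof.* Write $X^{(e)}=F^{-1}(U_e)$ with $U_e$ uniform, and call $e$ slow if $U_e>1-\eta/N_n$. Each of the $n$ ancestor calls of $e$ has $T-1$ rounds that do not contain $e$. Let $G_e$ be the total duration of these rounds. Then $X_n\ge X^{(e)}+G_e$, and $G_e$ is independent of $U_e$. By (3),

$$\mathbb EG_e=(T-1)\sum_{j<n}(\mathbb EX_j+\Delta_j)=\mathbb EX_n-D_n,\qquad\mathbb E|G_e^\circ|\le4KTD_n.$$

So $G_e\ge\mathbb EX_n-CD_n$ with probability at least $3/4$. The event that this holds and that $e$ is the only slow call has probability at least $(\eta/N_n)(3/4-\eta)$. These $N_n$ events are disjoint. ∎

**Necessity.** Suppose that (4) is bounded, and let $y_n=F^{-1}(1-1/(4N_n))$. Lemma 2 with $\eta=1/4$, together with (3), gives $y_n\le CD_{n+1}$. On $[y_n,y_{n+1})$ we have $\bar F^{1/a_0}\le N_n^{-1/a_0}=T^{-n}$. Therefore

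$$\int_0^\infty\bar F^{1/a_0}\le y_0+\sum_nT^{-n}y_{n+1}\le C\Big(\mathbb EX+\sum_nT^{-n}\Delta_n\Big)<\infty.$$

**Sufficiency.** Let $G_p(x)$ be the running time when the leaf times are $\mathbf 1\{X^{(e)}>x\}$. By (2), $X_p\le\int_0^\infty G_p(x)\,dx$.

For $\bar F(x)>0$, let $j$ be the largest integer with $N_j\bar F(x)\le1$. By (4), $T^{-p}\mathbb EG_p(x)$ is nondecreasing in $p$, so we may assume $p\ge j$. A call at height $j$ lasts at most the number $\nu$ of ones that it contains, and $\mathbb Ee^\nu\le e^{e-1}$. Applying (2) to the top $p-j$ layers gives

$$\mathbb EG_p(x)\le\log\mathbb Ee^{G_p(x)}\le(2\log K+e-1)\,T^{p-j}\le C\,T^p\bar F(x)^{1/a_0}.$$

Integrating over $x$ completes the proof. ∎

## Appendix D: Proof of Theorem 2

Write $r_n=r_{X_n}$ and $\Lambda_a=(KT)^{1/a}$. Rescale $X$ so that $r_0(u)\le w^{-1/a}$. For $n\ge1$, the density of $X_n$ is bounded, continuous, and positive in the interior of its support. Constants may now depend on the law of $X$, on $a$ and on the number $\zeta$ chosen below. They do not depend on $n$, $m$ or $u$ unless indicated.

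**Lemma 3.** *Let $Y$ be log-concave, and suppose that $r_n\le r_Y$ on $\{w\ge\delta\}$. Then, for $m\ge1$ and $w>N_m\delta$,*

$$r_{n+m}(u)\le(1-N_m\delta/w)^{-1}\,r_{\mathcal R^mY}(u).$$

*Proof.* Let $\xi$ be $X_n$ conditioned to lie below its $(1-\delta)$-quantile. By concavity,

$$I_\xi(v)\ge I_Y((1-\delta)v)/(1-\delta)\ge I_Y(v).$$

Lemma 1 then gives $\mathcal R^m\xi\preceq\mathcal R^mY$. Let $J$ be the profile of $\mathcal R^mY$, and put $x=F_{X_{n+m}}^{-1}(u)$ and $v=F_{\mathcal R^m\xi}(x)$.

As measures, the law of $X_{n+m}$ dominates $\vartheta$ times the law of $\mathcal R^m\xi$, where $\vartheta=(1-\delta)^{N_m}\ge1-N_m\delta$. Also, $\mathcal R^m\xi$ is stochastically smaller than $X_{n+m}$. Hence $u\le v\le u/\vartheta<1$. Since $J(v)/(1-v)$ is nondecreasing,

$$f_{X_{n+m}}(x)\ge\vartheta J(v)\ge J(u)\frac{\vartheta-u}{w}\ge J(u)\Big(1-\frac{N_m\delta}w\Big).\qquad∎$$

**Step 1: Upper bound on the exponent.** We first show that

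$$r_{\mathcal R^mL}\le C\Lambda^m\ \text{ on }(0,1),\qquad r_{\mathcal R^mL}\le2\ \text{ on }\{w\le e^{-C_0T^m}\}.\tag{13}$$

The first bound follows from (F3) and Proposition 1. For the second, let $h(x)=-\log\mathbb P(\mathcal R^mL>x)$. This function is convex, and $h(0)\le\log2$ by (2) and the symmetry of $L$. Also (2) gives $\mathbb E\exp(\frac34\mathcal R^mL)\le e^{CT^m}$, so $h(x)\ge\frac34x-CT^m$. If $h(x)\ge C_0T^m$ with $C_0$ large, then

$$h'(x)\ge\frac{h(x)-\log2}{x}\ge\frac34\cdot\frac{h(x)-\log2}{h(x)+CT^m}\ge\frac12.$$

Since $r=u/h'(x)$ at the $u$-quantile $x$, (13) follows.

Fix $\zeta>\Lambda_a$. Let $A_n\in[0,\infty]$ be the least number such that

$$r_n(u)\le A_n+\zeta^nw^{-1/a}\qquad\text{for all }u.$$

Thus $A_0=0$. For a given $u$, apply Lemma 3 with $\delta=w/(2N_m)$ and $Y=(A_n+\zeta^n\delta^{-1/a})L$. This gives

$$r_{n+m}(u)\le2\big(A_n+2\Lambda_a^m\zeta^nw^{-1/a}\big)\,r_{\mathcal R^mL}(u).$$

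Choose $m_0$ so that $8\Lambda_a^m\le\zeta^m$ for $m\ge m_0$. For such $m$, (13) yields

$$r_{n+m}(u)\le4A_n+\zeta^{n+m}w^{-1/a}\qquad\text{if }w\le e^{-C_0T^m},\tag{14}$$

$$A_{n+m}\le C\Lambda^mA_n+C_m\zeta^n,\tag{15}$$

where only $C_m$ depends on $m$. So $A_n$ is finite for $n\ge m_0$, and $\limsup A_n^{1/n}\le\max(C^{1/m}\Lambda,\zeta)$.

The mean distance of $X_n$ from its median is at most $2\int_0^1r_n\le C(A_n+\zeta^n)$. Letting $m\to\infty$ and then $\zeta\downarrow\Lambda_a$, we obtain from (3) that

$$\limsup_n\Delta_n^{1/n}\le\max(\Lambda,\Lambda_a).\tag{16}$$

**Step 2: Proof of (ii).** Here $\Lambda_a\ge\Lambda$. For large $n$ and all $\eta\le1/4$, Lemma 2 and the lower bound on the tail give

$$\mathbb P\big(X_n^\circ\ge c\,\eta^{-1/a}\Lambda_a^n-CD_n\big)\ge\eta/2.\tag{17}$$

By (16), $D_n\le\Lambda_a^ne^{o(n)}$. Taking $\eta=e^{-\epsilon n}$ shows that $\Delta_n\ge e^{-\epsilon n}\Lambda_a^n$ for every $\epsilon>0$ and large $n$. Hence $\Delta_n^{1/n}\to\Lambda_a$.

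If (6) held, then $D_n=O(\Lambda^n)$. Letting $n\to\infty$ in (17) would give $\mathbb P(\sigma Z^\circ\ge c\eta^{-1/a}-C)\ge\eta/2$ for all $\eta\le1/4$. This contradicts the exponential decay of a log-concave tail.

**Step 3: A bound of the exact order when $a>a_*$.** Now fix $\zeta\in(\Lambda_a,\Lambda)$. We prove that $\bar A_n=A_n/\Lambda^n$ is bounded for $n\ge m_0$. For such $n$, define the finite numbers

$$b_n=\inf\big\{\Sigma(Y):Y\text{ log-concave},\ r_n\le\Lambda^nr_Y\text{ on }\{w\ge e^{-\sqrt n}\}\big\},$$

and let $b_n^*=\max(1,b_{m_0},\dots,b_n)$.

For large $n$, let $m$ be the largest integer with $C_0T^m\le\sqrt n$. Then $\Lambda^{-m}\le Cn^{-c}$. Applying (14) from height $n-m$ gives

$$\Lambda^{-n}r_n(u)\le Cn^{-c}\bar A_{n-m}+(\zeta/\Lambda)^nw^{-1/a}\qquad\text{if }w\le e^{-\sqrt n}.\tag{18}$$

For the other values of $w$, (F3) and Proposition 1(a) give $\Lambda^{-n}r_n\le Cb_n$. Hence $\bar A_n\le\max(Cb_n,\,Cn^{-c}\bar A_{n-m})$, and by induction

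$$\bar A_n\le Cb_n^*.\tag{19}$$

Choose $Y$ in the definition of $b_n$ with $\Sigma(Y)\le(1+1/n)b_n^*$, and put

$$Y'=Y\oplus Cn^{-c}b_n^*L,\qquad\delta=(\zeta/\Lambda)^{an/2}.$$

By (18) and (19), $r_n\le\Lambda^nr_{Y'}$ on the much larger range $\{w\ge\delta\}$. By Proposition 1(b), after decreasing $c$, we have $\Sigma(Y')\le(1+Cn^{-c})b_n^*$.

There is a fixed $\epsilon\in(0,1)$ such that $N_j\delta\le\sqrt\delta$ for $1\le j\le\epsilon n$. By Lemma 3, the law

$$\big(1-\sqrt\delta\,e^{\sqrt{2n}}\big)^{-1}\Lambda^{-j}\,\mathcal R^jY'$$

is then admissible in the definition of $b_{n+j}$. Since $\delta$ is exponentially small in $n$,

$$b^*_{\lfloor(1+\epsilon)n\rfloor}\le(1+Cn^{-c})\,b_n^*.$$

The product of these factors along a geometrically growing sequence is finite. So $b_n^*$ is bounded, and (19) gives

$$r_n(u)\le C\Lambda^nw^{-1/a}\qquad(n\ge m_0).\tag{20}$$

As $a>2$, the squares of $\Lambda^{-n}X_n^\circ$ are uniformly integrable.

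**Step 4: The log-concave envelope converges.** For $n\ge1$, let $\hat X_n$ be a log-concave law whose profile is the least concave majorant of $I_{X_n}$. It is the largest log-concave law below $X_n$ in the dispersive order. By Lemma 1,

$$\mathcal R\hat X_n\preceq\hat X_{n+1}.$$

In particular, $\hat X_n\in\mathcal C$ for $n\ge2$. Put $\hat Y_n=\Lambda^{-n}\hat X_n^\circ$. Then $\Sigma(\hat Y_n)$ is nondecreasing, and it is bounded by (20). Let $\sigma>0$ be its limit.

Any limit point $Y$ of $(\hat Y_n)$ has $\Sigma(Y)=\sigma$. With $j=\lfloor n/2\rfloor$, we have $\hat Y_n\succeq\Lambda^{-j}\mathcal R^j\hat Y_{n-j}$. The right side, once centered, tends to $\sigma Z^\circ$ by Proposition 1(a). Hence $Y\succeq\sigma Z$, and Proposition 1(c) forces $Y\overset d=\sigma Z^\circ$. Thus $\hat Y_n\to\sigma Z^\circ$ in $W_2$.

**Step 5: The running time approaches its envelope.** Let $\xi_2$ and $Y_2$ be the centered maxima of $K$ copies of $\Lambda^{-n}X_n$ and of $\hat Y_n$, respectively. Let $\xi_1$ and $Y_1$ be sums of $T-1$ further copies of $\xi_2$ and $Y_2$. Then

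$$\xi_i\succeq Y_i,\qquad \xi_1+\xi_2\overset d=\Lambda^{-n}X_{n+1}^\circ,\qquad S\overset d=(\mathcal R\hat Y_n)^\circ.$$

Let $\varphi_i$ be nondecreasing 1-Lipschitz maps with $\varphi_i(\xi_i)\overset d=Y_i$. Let $f$ be the density of $\xi_1+\xi_2$, and let $z$ be a maximizer of $f$.

On the interval $\mathcal J$ of points $x$ where both $F_{\xi_1}(x)$ and $F_{\xi_2}(z-x)$ lie in $(0,1)$, put

$$y=\varphi_1(x),\qquad s=\varphi_1(x)+\varphi_2(z-x),\qquad v_1=\varphi_1'(x),\qquad v_2=\varphi_2'(z-x).$$

Since $0\le\kappa\le\pi$ and $0\le v_i\le1$,

$$\frac d{dx}H(s,y)=(\pi-\kappa)v_1+\kappa v_2\ge\pi v_1v_2+\kappa v_2(1-v_1).$$

Multiply by $g(s)$ and integrate. We have $0\le H\le1$ and $g\pi v_1v_2=f_{\xi_1}(x)f_{\xi_2}(z-x)$, so

$$\int_{\mathcal J}g(s)\,\kappa(s,y)\,v_2(1-v_1)\,dx\le\max g-\max f.\tag{21}$$

A function and its least concave majorant have the same supremum. So $\max f$ is the maximal density of $\Lambda\hat Y_{n+1}$. Both $\Lambda\hat Y_{n+1}$ and $S$ tend to $\sigma\Lambda Z^\circ$. Hence the right side of (21) tends to zero.

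The points $z$ stay bounded as $n\to\infty$. Indeed, $f(z)\le I_S(F_{\xi_1+\xi_2}(z))$, and $I_S$ converges uniformly to a profile that vanishes at $0$ and $1$. So $F_{\xi_1+\xi_2}(z)$ stays away from $0$ and $1$, while the variances are bounded.

Fix $R$. Since the $Y_i$ are centered, $|\varphi_i(x)|\le|x|+\mathbb E|\xi_i|$. Thus $y$ and $s$ stay bounded for $|x|\le R$. Because $Z$ has support $\mathbb R$, it follows that, for large $n$, $[-R,R]\subset\mathcal J$ and $g\kappa$ is bounded away from zero there.

Moreover, $v_2=\Lambda^nr_{\hat Y_n}(u)/r_n(u)$ at the level $u=F_{Y_2}(s-y)^{1/K}$, which stays in a compact subset of $(0,1)$. By (20), $v_2$ is also bounded away from zero. Therefore (21) gives

$$\int_{-R}^R(1-\varphi_1')\to0\qquad\text{for every }R.$$

By uniform integrability, $\xi_1-\varphi_1(\xi_1)+\varphi_1(0)\to0$ in $L^2$. Hence $\operatorname{Var}\xi_1-\operatorname{Var}Y_1\to0$.

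By Lemma 1, $\xi_1+\xi_2\overset d=S+e(S)$ with $e$ nondecreasing. Consequently,

$$W_2(\xi_1+\xi_2,S)^2\le\operatorname{Var}e(S)\le\operatorname{Var}(\xi_1+\xi_2)-\operatorname{Var}S=\frac T{T-1}\big(\operatorname{Var}\xi_1-\operatorname{Var}Y_1\big)\to0.$$

We conclude that $\Lambda^{-n}X_n^\circ\to\sigma Z^\circ$ in $W_2$.

**Step 6: Centering.** Taking means in $\mathcal RZ\overset d=\Lambda Z$ and using Step 5 gives

$$\Lambda^{-n}\Delta_n\to\sigma\big(\mathbb E\max_kZ^{(k)}-\mathbb EZ\big)=-\sigma(1-\Lambda/T)\,\mathbb EZ.$$

So (4) converges to a finite limit $\bar t$, and

$$\mathbb EX_p-\bar t\,T^p=-\sum_{n\ge p}T^{p-n}\Delta_n=\sigma\Lambda^p\big(\mathbb EZ+o(1)\big).$$

Together with Step 5, this proves (6). ∎

## References

[1] M. Cho, L. Lai, and W. Xu, "Distributed dual coordinate ascent in general tree networks and communication network effect on synchronous machine learning," arXiv:1703.04785.

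[2] M. Jaggi et al., "Communication-efficient distributed dual coordinate ascent," arXiv:1409.1458.

[3] M. Cho, L. Lai, and W. Xu, "Distributed dual coordinate ascent with imbalanced data on a general tree network," arXiv:2308.14783.

[4] A. Reisizadeh, S. Prakash, R. Pedarsani, and A. S. Avestimehr, "CodedReduce: A fast and robust framework for gradient aggregation in distributed learning," arXiv:1902.01981.

[5] F. Fazel, A. Burchard, and J. Liebeherr, "Performance analysis of distributed training with Ring AllReduce," arXiv:2611.39177.

[6] B. Derrida and R. B. Griffiths, "Directed polymers on disordered hierarchical lattices," *Europhys. Lett.*, vol. 8, 1989.

[7] C. Monthus and T. Garel, "Disorder-dominated phases of random systems: relations between tails exponents and scaling exponents," arXiv:0710.2198.

[8] S. Roux, A. Hansen, L. R. da Silva, L. S. Lucena, and R. B. Pandey, "Minimal path on the hierarchical diamond lattice," *J. Stat. Phys.*, vol. 65, 1991.

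[9] G. Biroli, J.-P. Bouchaud, and M. Potters, "Extreme value problems in random matrix theory and other disordered systems," *J. Stat. Mech.*, 2007.

[10] H. Lacoin and G. Moreno, "Directed polymers on hierarchical lattices with site disorder," arXiv:0906.0992.

[11] M. Khristoforov, V. Kleptsyn, and M. Triestino, "Stationary random metrics on hierarchical graphs via (min,+)-type recursive distributional equations," arXiv:1310.6116.

[12] J. B. Martin, "Linear growth for greedy lattice animals," *Stochastic Process. Appl.*, vol. 98, 2002.

[13] S. Ganguly, V. Ginsburg, and K. Nam, "Last passage percolation in hierarchical environments," arXiv:2411.08018.

[14] M. Shaked and J. G. Shanthikumar, *Stochastic Orders*. Springer, 2007.

[15] S. G. Bobkov, "Extremal properties of half-spaces for log-concave distributions," *Ann. Probab.*, vol. 24, 1996.

[16] S. G. Bobkov, "Isoperimetric and analytic inequalities for log-concave probability measures," *Ann. Probab.*, vol. 27, 1999.

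[17] B. Efron, "Increasing properties of Pólya frequency functions," *Ann. Math. Statist.*, vol. 36, 1965.

[18] T. Lewis and J. W. Thompson, "Dispersive distributions, and the connection between dispersivity and strong unimodality," *J. Appl. Probab.*, vol. 18, 1981.

[19] B. Bollobás and I. Leader, "Compressions and isoperimetric inequalities," *J. Combin. Theory Ser. A*, vol. 56, 1991.

[20] M. Hairer and J. C. Mattingly, "Yet another look at Harris' ergodic theorem for Markov chains," in *Seminar on Stochastic Analysis, Random Fields and Applications VI*. Birkhäuser, 2011.
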